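# The gradient complexity of competitive online optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization with quadratic switching costs, where each loss is $m$-strongly convex and $L$-smooth, becomes available after a delay of $d$ rounds, and can be examined only through $K$ gradient queries. For $d=1$, Senapati and Vaze conjectured that every gradient-based learner has competitive ratio $\Omega(L/m)$. We show that the optimal dimension-free ratio is, up to universal constants,
$$\Big(\min\{1,\sqrt L\}+Ld+\frac{L}{K^2}\Big)\Big(d+\frac1{\sqrt m}+\frac{L}{mK^2}\Big)$$
for every $d\ge1$, and also for $d=0$ when $m\le 1$. For fixed $L$ and $m\to0$, the conjectured rate is therefore correct when $K$ is bounded and incorrect when $K\to\infty$. The upper bound resembles the reduction to $H_\infty$ control of Goel and Hassibi, with an accelerated proximal step in place of the Kalman filter. The lower bound applies to all randomized learners. We also determine the optimal dynamic regret in terms of squared pathlength, and the number of gradients needed for a finite ratio under unstable dynamics.

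## 1 Introduction

A basic problem in online decision making is to follow a changing objective when movement is expensive. A learner picks points $x_1,\ldots,x_T$ and pays
$$\operatorname{cost}(x)=\sum_{t=1}^T\Big(f_t(x_t)+\tfrac12\|x_t-x_{t-1}\|^2\Big).\tag{1}$$
Its *competitive ratio* compares this cost with that of the best sequence chosen in hindsight. If each $m$-strongly convex loss $f_t$ is given in full before $x_t$ is chosen, the best ratio is $\Theta(m^{-1/2})$ as $m\to0$ [8].

This guarantee requires the learner to solve an optimization problem exactly in every round. In many applications the loss arrives late, and there is time for only a few gradient evaluations before the next one replaces it.

Senapati and Vaze [16] studied a learner which chooses $x_t$ after querying gradients of $f_{t-1}$. For $L$-smooth losses they obtained the ratio $4(L+5)+16(L+5)/m$ using $\Theta(L/m)$ queries per round, and showed that this order is tight for their algorithm. Their lower bounds for general learners are $\Omega(L)$ and $\Omega(L/\sqrt m)$. They conjectured that the ratio of every learner is $\Omega(L/m)$.

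In this paper we settle the question by finding the optimal ratio for every query budget. Our upper bound parallels an idea from regret-optimal control. Goel and Hassibi [4] use the Kalman filter to write an offline benchmark as the energy of a signal which depends causally on the data. Competing with the benchmark then amounts to bounding the gain from this signal to the online cost, which is an $H_\infty$ problem in a state space of twice the dimension. Their factorization needs known quadratic costs. We show that a one-sided version holds for arbitrary smooth, strongly convex losses, and that it can be generated with any number of gradients.

### 1.1 Contributions of this paper

Our main result (Theorem 3) determines the optimal competitive ratio, up to universal constants, jointly in $m$, $L$, $K$ and $d$. In the setting of [16], with $m\le1\le L$, it reads
$$\Theta\Big(\frac{L}{\sqrt m}+\frac{L^2}{mK^2}\Big).$$
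Thus $K\asymp L^{1/2}m^{-1/4}$ queries per round are necessary and sufficient for the ratio $O(L/\sqrt m)$. This improves both the ratio and the query count of [16]. With a constant number of queries, the ratio is $\Theta(L^2/m)$, which exceeds the conjectured bound by a factor of $L$.

As far as we know, this is the first lower bound on the competitive ratio of (1) which depends on the number of queries. It allows randomization, unbounded query points and access to function values, and it makes no linear-span assumption. The matching learner is deterministic, handles convex constraints, and carries two vectors from one round to the next, apart from a buffer for the delay.

The same tools give the optimal dynamic regret per unit of squared pathlength (Theorem 4). They also show that for dynamics with expansion factor $\alpha\in(1,2]$, the ratio becomes finite at a budget of order $\sqrt{(\alpha-1)L/m}$ (Theorem 5).

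### 1.2 Related work

**Competing with the offline controller.** The reduction of [4] was applied to the competitive ratio in [5], and Sabag, Lale and Hassibi [15] computed the optimal ratio explicitly. These papers assume known quadratic costs. The treatment of an unknown convex function as an uncertain block in a feedback loop is familiar from the analysis of optimization algorithms [10].

**Switching costs and delay.** Competitive algorithms which see the current loss appear in [7, 8], and in [9, 20] for losses with quadratic growth. The closest upper bound to ours is that of Shi et al. [18]. Their learner knows the shape of the current loss and receives its minimizer one round late, and its ratio for (1) is $O((L+1)(1+m^{-1/2}))$. This already suggests that delay alone cannot force a ratio of order $1/m$, but their learner minimizes exactly in every round. Pan et al. [14] treat longer delays and nonlinear dynamics, also with exact minimization, and obtain a ratio polynomial in $d$ for (1). Learners with a single gradient are studied in [17], with an emphasis on unsquared switching costs. Dynamic regret and tracking bounds for gradient methods appear in [11, 21].

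**Oracle complexity.** Our inner loop is the similar-triangles form [3] of Nesterov's accelerated method [13]. Our hard losses build on the chain constructions of [12, 13], and on their randomly rotated versions with flattened links [1, 19]. For one fixed function, Drori and Taylor [2] determined exactly how much $K$ queries can reduce the distance to the minimizer. We need a sequence of different functions which all conceal the same direction.

## 2 Preliminaries

Let $\mathcal X\subseteq\mathbb R^n$ be closed and convex, with $x_0=0\in\mathcal X$. A loss $f:\mathbb R^n\to[0,\infty)$ is *admissible* if it is $m$-strongly convex and its gradient is $L$-Lipschitz. We write $\kappa=L/m$. The parameters $0<m\le L$ and the integers $K\ge1$, $d\ge0$ are known to the learner.

An adversary fixes admissible losses $f_1,\ldots,f_T$. In each round $t>d$, the learner may adaptively query $\nabla f_{t-d}$ at $K$ points of $\mathcal X$. At the end of every round $t$ it commits to $x_t\in\mathcal X$. It may remember all earlier answers. The model of [16] is the case $d=1$. We write $\mathrm{OPT}=\min_y\operatorname{cost}(y)$, where $y$ ranges over sequences in $\mathcal X$ with $y_0=0$.

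**Problem 1 (Competitive optimization with $K$ gradients).** *Find the infimum $\rho^*=\rho^*(m,L,K,d)$ of all $\rho$ such that, for every $n$ and $\mathcal X$, some possibly randomized learner satisfies $\mathbb E\operatorname{cost}(x)\le\rho\,\mathrm{OPT}$ on every sequence of admissible losses.*

The *energy* of a signal $\zeta$ is $\|\zeta\|_2^2=\sum_t\|\zeta_t\|^2$. Nonnegativity and smoothness give $\|\nabla f(q)\|^2\le2Lf(q)$, and hence
$$f(x)\le f(q)+\|\nabla f(q)\|\,\|x-q\|+\tfrac L2\|x-q\|^2\le 2f(q)+L\|x-q\|^2.\tag{2}$$

### 2.1 Causal factorization of the offline cost

We recall how the Kalman factorization used in [4] specializes to (1). This subsection is for comparison and is not used in the proofs. Suppose that $\mathcal X=\mathbb R^n$ and $f_t(x)=\frac m2\|x-v_t\|^2$. Then $\mathrm{OPT}=\frac12v^\top(m^{-1}I+FF^\top)^{-1}v$, where $F$ is the operator which forms partial sums. The Kalman filter turns this into the energy of a causal signal:
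$$\mathrm{OPT}=\frac12\sum_t\frac{\|v_t-z_{t-1}\|^2}{s_t+1/m},\qquad z_t=\arg\min_x\Big\{f_t(x)+\frac{\|x-z_{t-1}\|^2}{2s_t}\Big\}.$$
Here $z_0=0$, $s_1=1$ and $s_{t+1}=1+s_t/(1+ms_t)$.

The filter update is thus a proximal step, whose step size converges to a value of order $1+m^{-1/2}$. A proximal step makes sense for every convex loss, but a long one takes many gradients to compute.

### 2.2 Accelerated proximal steps

With $K$ gradients, one can imitate a proximal step of size up to order $K^2/L$. The following lemma is a form of the standard estimate-sequence bound [3, 13]. We prove it in Appendix A.

**Lemma 1.** *Let $f$ be admissible, $z\in\mathcal X$ and $0<s\le K^2/(4L)$. Using $K$ gradient queries in $\mathcal X$ and $K$ projections, one can compute a pair $(q,z^+)=\operatorname{Acc}_s(f,z)$ of points in $\mathcal X$ such that, for all $y\in\mathcal X$,*
$$sf(q)+\tfrac12\|q-z\|^2+\Big(1+\frac{sm}2\Big)\|z^+-y\|^2\le sf(y)+\|z-y\|^2.\tag{3}$$

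## 3 The optimal learner

We first construct a causal signal whose energy is bounded by a multiple of the offline cost. We then bound the gain from this signal to the cost of the learner.

Fix $0<s\le K^2/(4L)$ and $0<\beta\le\frac12$. Consider the $2n$-dimensional system with state $(\xi_t,z_t)$, initialized at $\xi_0=z_0=0$:
$$\begin{aligned}(q_t,z_t^+)&=\operatorname{Acc}_s(f_t,z_{t-1}),& r_t&=z_t^+-\xi_{t-1},\\ \xi_t&=\xi_{t-1}+\beta r_t,& z_t&=z_t^+-\beta r_t.\end{aligned}\tag{4}$$
Both $\xi_t$ and $z_t$ are convex combinations of $\xi_{t-1}$ and $z_t^+$, so they lie in $\mathcal X$. Define
$$\zeta_t=\Big(\sqrt{sf_t(q_t)},\ \ \tfrac1{\sqrt2}(q_t-z_{t-1}),\ \ \sqrt{\beta/2}\;r_t\Big).$$
This vector depends only on $f_1,\ldots,f_t$.

Let $y$ be any sequence in $\mathcal X$ with $y_0=0$. Set $y_{T+1}=y_T$ and $w_t=y_t-y_{t-1}$, and define
$$V_t=\|\xi_t-y_{t+1}\|^2+\|z_t-y_{t+1}\|^2.$$
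Expanding the second line of (4) gives
$$\|\xi_t-y_t\|^2+\|z_t-y_t\|^2=\|\xi_{t-1}-y_t\|^2+\|z_t^+-y_t\|^2-2\beta(1-\beta)\|r_t\|^2.$$
We also have $\xi_t+z_t-2y_t=2(z_t^+-y_t)-r_t$. Replacing $y_t$ by $y_{t+1}$ on the left-hand side therefore adds
$$-4\langle z_t^+-y_t,w_{t+1}\rangle+2\langle r_t,w_{t+1}\rangle+2\|w_{t+1}\|^2\le\frac{sm}2\|z_t^+-y_t\|^2+\frac\beta2\|r_t\|^2+\Gamma\|w_{t+1}\|^2,$$
where
$$\Gamma=2+\frac8{sm}+\frac2\beta.$$
Since $2\beta(1-\beta)\ge\beta$, we obtain
$$V_t\le\|\xi_{t-1}-y_t\|^2+\Big(1+\frac{sm}2\Big)\|z_t^+-y_t\|^2-\frac\beta2\|r_t\|^2+\Gamma\|w_{t+1}\|^2.$$
Applying (3) with $y=y_t$ gives
$$V_t+\|\zeta_t\|^2\le V_{t-1}+sf_t(y_t)+\Gamma\|w_{t+1}\|^2.$$
We sum over $t$ and use $V_T\ge0$, $V_0=2\|w_1\|^2$ and $w_{T+1}=0$. This proves the following.

**Theorem 2 (One-sided causal factorization).** *For all admissible losses and every sequence $y$ in $\mathcal X$ with $y_0=0$,*
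$$\|\zeta\|_2^2\le s\sum_{t=1}^Tf_t(y_t)+\Gamma\sum_{t=1}^T\|y_t-y_{t-1}\|^2.$$
*Consequently, a learner which satisfies the $H_\infty$ bound $\operatorname{cost}(x)\le\gamma^2\|\zeta\|_2^2$ has competitive ratio at most $\gamma^2\max\{s,2\Gamma\}$.*

The remaining gain calculation is linear. If the learner plays $x_t=\xi_{t-d}$, then its movement and its offset from $q_t$ are outputs of linear filters driven by $\zeta$, and (2) converts these into a bound on its cost.

The main difficulty is to show that no other use of the gradients does better. We construct losses whose minimizers drift in a concealed direction. Each loss reveals only an $O(K^2/\kappa)$ fraction of the squared length of the part which is still hidden. The offline solution can therefore spread a unit move over about $\kappa/K^2$ rounds. The curvature then jumps to $L$ while the learner is still far away.

We now state the main result. The upper bound is proved in Appendix B and the lower bound in Appendix C.

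**Theorem 3.** *Suppose that $d\ge1$, or that $d=0$ and $m\le1$. Define*
$$\Pi=\min\{1,\sqrt L\}+Ld+\frac L{K^2},\qquad\Sigma=d+\frac1{\sqrt m}+\frac\kappa{K^2}.$$
*There are universal constants $c,C>0$ such that*
$$c\,\Pi\Sigma\le\rho^*(m,L,K,d)\le C\,\Pi\Sigma.$$
*The upper bound is attained by running (4) with $s=\min\{K^2/(4L),\,m^{-1/2}\}$ and the following choices.*

- *If $d\ge1$, take $\beta=\min\{\sqrt L,\,1/(2d)\}$ and play $x_t=\xi_{t-d}$, where $\xi_j=0$ for $j\le0$.*
- *If $d=0$ and $L\le1$, use the learner for $d=1$.*
- *If $d=0$ and $L>1$, take $\beta=\frac12$ and play $x_t=q_t$.*

*The lower bound holds for $\mathcal X=\mathbb R^n$ with $n$ sufficiently large, even if each query also returns the value of the loss.*

The two halves of the state have different roles. The point $z_t$ is the filter of Section 2.1, with its step size capped at what $K$ gradients allow. Moving it is free. The point $\xi_t$ follows it at a rate which balances movement against loss. The filter is also pulled back toward $\xi_t$, and this symmetry produces the term $\|r_t\|^2$ in Theorem 2. The same coupling is used, for a different purpose, in elastic averaging [22].

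The factor $\Sigma$ measures how much squared distance the adversary can open up per unit of offline cost. The factor $\Pi$ is what the learner pays per unit of that squared distance. Comparing the positions of $d$ and $K$ in the two factors gives a simple rule:

*A budget of $K$ gradients acts as an extra delay of $\kappa/K^2$ rounds for estimation, and of $1/K^2$ rounds for control.*

### 3.1 Dynamic regret and unstable dynamics

The proofs of the next two results are in Appendix D. For the first, suppose that the global minimizer $v_t$ of each $f_t$ lies in $\mathcal X$. Let $S=\sum_t\|v_t-v_{t-1}\|^2$, with $v_0=0$.

**Theorem 4.** *Let $d\ge1$. The smallest dimension-free coefficient $R$ for which some learner guarantees $\mathbb E\sum_t\big(f_t(x_t)-f_t(v_t)\big)\le R\,S$ is $\Theta\big(Ld\,(d+\kappa/K^2)\big)$.*

For $d=1$, regret $O(LS)$ was obtained in [21] with $O(\kappa)$ gradients per round. Theorem 4 shows that $\Theta(\sqrt\kappa)$ are necessary and sufficient.

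For the second result, let $\mathcal X=\mathbb R^n$. Replace the switching cost by $\frac12\|x_t-G_t(x_{t-1})\|^2$, where the maps $G_t$ are known and $\alpha$-Lipschitz, as in [14].

**Theorem 5.** *Let $1<\alpha\le2$ and $d\in\{0,1\}$. If $K^2>8\kappa(\alpha^2-1)$, some learner has a finite competitive ratio independent of $n$ and $T$. If $K^2<\kappa(\alpha^2-1)/320$ and $G_t(x)=\alpha x$, no such learner exists.*

## 4 Examples

The table evaluates Theorem 3, up to constants, when $m\le1\le L$. Here $K_*=L^{1/2}m^{-1/4}$.

| Budget | Current loss ($d=0$) | Previous loss ($d=1$) |
|---|---|---|
| $1\le K\le\sqrt L$ | $L^2/(mK^4)$ | $L^2/(mK^2)$ |
| $\sqrt L\le K\le K_*$ | $L/(mK^2)$ | $L^2/(mK^2)$ |
| $K\ge K_*$ | $1/\sqrt m$ | $L/\sqrt m$ |

The last column settles the conjecture of [16]. In this range of parameters, the bound $\Omega(L/m)$ holds exactly when $K=O(\sqrt L)$. The middle column shows that $\Theta(K_*)$ gradients per round are necessary and sufficient to match the order of the full-information ratio of [8].

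## 5 Conclusion

We have determined how the competitive ratio of smoothed online optimization depends on the number of gradients available per round. The optimal ratio is the product of an estimation factor and a control factor. It is attained by a one-sided causal factorization of the offline cost followed by a linear filter.

Our constants are not sharp, and Theorem 3 does not cover the case $d=0$, $m>1$. The lower bound uses high dimension, and it uses the rule that a loss cannot be queried after the next one arrives. It would be interesting to find the ratio in fixed dimension, or when the budget can be spent on older losses.

## Appendix A. Proof of Lemma 1

Let $h(y)=\|y-z\|^2/(2s)$, $A_k=sk^2/K^2$ and $a_k=A_k-A_{k-1}$. Since $a_k\le2ks/K^2$ and $4Ls\le K^2$, we have $La_k^2\le A_k$.

Start from $q^0=z^0=z$ and $\psi_0(y)=\frac12\|y-z\|^2$. For $k=1,\ldots,K$, set
$$p^k=\frac{A_{k-1}q^{k-1}+a_kz^{k-1}}{A_k},\qquad\ell_k(y)=f(p^k)+\langle\nabla f(p^k),y-p^k\rangle+h(y),$$
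$$\psi_k(y)=\psi_{k-1}(y)+a_k\Big(\ell_k(y)+\frac m2\|y-p^k\|^2\Big),$$
$$z^k=\arg\min_{y\in\mathcal X}\psi_k(y),\qquad q^k=\frac{A_{k-1}q^{k-1}+a_kz^k}{A_k}.$$
All of these points lie in $\mathcal X$. The Hessian of $\psi_k$ is a multiple of the identity, so $z^k$ is a Euclidean projection. It does not depend on the values $f(p^j)$.

We claim that $A_k(f+h)(q^k)\le\psi_k(z^k)$. This is trivial for $k=0$. For the inductive step, note that $\psi_{k-1}$ is $1$-strongly convex, that $\ell_k$ is convex with $\ell_k\le f+h$, and that $q^k-p^k=(a_k/A_k)(z^k-z^{k-1})$. Hence
$$\begin{aligned}\psi_k(z^k)&\ge A_{k-1}\ell_k(q^{k-1})+\tfrac12\|z^k-z^{k-1}\|^2+a_k\ell_k(z^k)\\&\ge A_k\Big(\ell_k(q^k)+\frac{A_k}{2a_k^2}\|q^k-p^k\|^2\Big)\ \ge\ A_k(f+h)(q^k).\end{aligned}$$
The last step uses $A_k/a_k^2\ge L$ and the smoothness of $f$.

Output $q=q^K$ and $z^+=z^K$. Since $A_K=s$, the function $\psi_K$ is $(2+sm)$-strongly convex. For $y\in\mathcal X$, the claim therefore gives
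$$\psi_K(y)\ge sf(q)+\tfrac12\|q-z\|^2+\Big(1+\frac{sm}2\Big)\|y-z^+\|^2.$$
Strong convexity of $f$ gives $\psi_K(y)\le sf(y)+\|y-z\|^2$, and (3) follows. ∎

## Appendix B. Proof of the upper bound in Theorem 3

For the analysis we run (4) through time $T$, although the learner does not need the last $d$ updates. All signals are zero at times $t\le0$. The choice of $s$ gives
$$\frac1s\le\frac{4L}{K^2}+\sqrt m,\qquad\frac1{sm}\le\frac{4\kappa}{K^2}+\frac1{\sqrt m},\qquad s\le\Sigma.$$

**The case $d\ge1$.** The point $x_t=\xi_{t-d}$ is available in round $t$. By (4), $z_t-\xi_t=(1-2\beta)r_t$, so
$$q_t-x_t=(q_t-z_{t-1})+(1-2\beta)r_{t-1}+\beta\sum_{j=1}^{d-1}r_{t-j}.$$
Since $\beta\le1/(2d)$, the coefficients of the $r$ terms are nonnegative and sum to at most $3/2$. The triangle inequality in $\ell_2$ gives
$$\sum_t\|q_t-x_t\|^2\le2\sum_t\|q_t-z_{t-1}\|^2+\frac92\|r\|_2^2.$$
Combining this with (2) and the definition of $\zeta$, and using $4L\le 9L/\beta$, we obtain
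$$\sum_tf_t(x_t)\le\max\Big\{\frac2s,\frac{9L}\beta\Big\}\|\zeta\|_2^2.\tag{5}$$
The switching cost is at most $\frac12\beta^2\|r\|_2^2\le\beta\|\zeta\|_2^2$.

We have $1/\beta\le2d+L^{-1/2}$ and $\sqrt m\le\sqrt L\le\min\{1,\sqrt L\}+Ld$. The $H_\infty$ bound of Theorem 2 therefore holds with
$$\gamma^2=\frac2s+\frac{9L}\beta+\beta\le\frac{8L}{K^2}+18Ld+12\sqrt L\le30\,\Pi.$$
Moreover,
$$2\Gamma\le4+\frac{64\kappa}{K^2}+\frac{16}{\sqrt m}+8d+\frac4{\sqrt L}\le64\,\Sigma.$$
Theorem 2 gives the ratio $1920\,\Pi\Sigma$.

**The case $d=0$, $L\le1$.** Changing $d$ from $0$ to $1$ at most doubles $\Pi$, because $L\le\sqrt L$. It at most doubles $\Sigma$, because $m\le1$. The previous case therefore applies.

**The case $d=0$, $m\le1<L$.** With $\beta=\frac12$ we have $z_t=\xi_t$, so
$$x_t-x_{t-1}=(q_t-z_{t-1})+\tfrac12r_{t-1}-(q_{t-1}-z_{t-2}).$$
The switching cost is at most $3\sum_t\|q_t-z_{t-1}\|^2+\frac38\|r\|_2^2\le6\|\zeta\|_2^2$. The losses sum to at most $\|\zeta\|_2^2/s$. We may thus take $\gamma^2=6+1/s\le7\,\Pi$. Also $2\Gamma=12+16/(sm)\le64\,\Sigma$, and Theorem 2 completes the proof. ∎

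## Appendix C. Proof of the lower bound in Theorem 3

Throughout, $\mathcal X=\mathbb R^n$ and a query returns both the value and the gradient. We may assume that exactly $K$ queries are made to each available loss. As in [6], we use random instances. If every learner has expected cost at least $a$ on a random instance for which $\mathrm{OPT}\le b$ always holds, then $\rho^*\ge a/b$.

### C.1 Concealing a direction

**Lemma 6.** *Let $\kappa\ge40K^2$. Fix an integer $\tau\ge1$, real numbers $c_1,\ldots,c_\tau$, and $\eta>0$. For all large $n$ there are a random unit vector $v\in\mathbb R^n$ and random admissible losses $f_1,\ldots,f_\tau$, each with minimum value zero, with the following properties.*

*(i) $f_t(c_tv)\le\eta$ for every $t$.*

*(ii) Let $t\le\tau$ and $c\in\mathbb R$. If a learner computes a point $x$ from its queries to $f_1,\ldots,f_t$, then*
$$\mathbb E\|x-cv\|^2\ge\frac{c^2}4\Big(1+\frac{320K^2}\kappa\Big)^{-t}.$$

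**Proof.** *The chain.* Put $\mu=2m$, $\Lambda=L/10$, $\lambda=\mu/\Lambda=20/\kappa$ and $\delta=\sqrt{\lambda K}$. Then $\lambda K^2\le\frac12$ and $\delta\le1$. Define numbers $\theta_1,\ldots,\theta_{K+1}$, with differences $\phi_i=\theta_i-\theta_{i+1}$, by
$$\theta_{K+1}=\delta,\qquad\phi_K=\lambda/\delta,\qquad\phi_{i-1}=\phi_i+\lambda\theta_i\quad(i=K,\ldots,2).$$
All of these numbers are positive, so $\theta_1$ is the largest $\theta_i$ and $\phi_i\le\lambda/\delta+\lambda K\theta_1$. Summing over $i$ gives $\theta_1\le2\delta+\lambda K^2\theta_1$, and so $\theta_1\le4\delta$. Therefore
$$\omega:=\sum_{i=1}^K\theta_i^2\le16K\delta^2=\frac{320K^2}\kappa.$$

Let $M=\tau K+1$, and let $e_1,\ldots,e_M$ be a uniformly random orthonormal frame in $\mathbb R^n$. Write $u_{t,i}=e_{(t-1)K+i}$ for $1\le i\le K$. Define unit vectors
$$h_\tau=e_M,\qquad h_{t-1}=\frac{\sum_{i=1}^K\theta_iu_{t,i}+h_t}{\sqrt{1+\omega}},\qquad v=h_0.$$
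Then $h_t\in\operatorname{span}\{e_j:j>tK\}$, and
$$v-(1+\omega)^{-t/2}h_t\in\operatorname{span}\{e_j:j\le tK\}.\tag{6}$$

Define links $a_{t,i}=u_{t,i}-u_{t,i+1}$ for $i<K$, and $a_{t,K}=u_{t,K}-\delta h_t$. They satisfy $\|a_{t,i}\|\le\sqrt2$ and $\sum_ia_{t,i}a_{t,i}^\top\preceq4I$. Let
$$H_t=\mu I+\Lambda\sum_{i=1}^Ka_{t,i}a_{t,i}^\top,\qquad b_t=c_tH_tv.$$
The vector $\sqrt{1+\omega}\,h_{t-1}$ has inner product $\phi_i$ with $a_{t,i}$. Its image under $H_t$ has coefficient $\mu-\Lambda\delta\phi_K=0$ on $h_t$, and coefficient $\mu\theta_i+\Lambda(\phi_i-\phi_{i-1})=0$ on $u_{t,i}$ for $i\ge2$. Thus $H_th_{t-1}$ is a multiple of $u_{t,1}$.

The matrix $H_t$ acts as $\mu I$ on $e_1,\ldots,e_{(t-1)K}$. By (6) at time $t-1$, the vector $b_t$ is therefore a combination of $e_1,\ldots,e_{(t-1)K+1}$ with deterministic coefficients.

*The losses.* For a small $\varepsilon\in(0,1]$, let
$$g_t(x)=\frac\mu2\|x\|^2-\langle b_t,x\rangle+\frac\Lambda2\sum_{i=1}^K\big(|\langle a_{t,i},x\rangle|-\varepsilon\|x\|\big)_+^2,\qquad f_t=g_t-\min g_t.$$
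By rotation invariance, $\min g_t$ does not depend on the frame. Each link vanishes on a cone, which is why no bound on the queries will be needed.

Consider one link $\chi(x)=\frac12(|\langle a,x\rangle|-\varepsilon\|x\|)_+^2$. It is homogeneous of degree two, and its gradient is locally Lipschitz away from the origin. Its gradient is therefore Lipschitz everywhere. Where $|\langle a,x\rangle|\le\varepsilon\|x\|$, both $\chi$ and $\nabla\chi$ vanish. Elsewhere, with $\hat x=x/\|x\|$,
$$\nabla^2\chi(x)=(\pm a-\varepsilon\hat x)(\pm a-\varepsilon\hat x)^\top-\varepsilon\big(|\langle a,\hat x\rangle|-\varepsilon\big)(I-\hat x\hat x^\top).$$
This matrix is within $6\varepsilon$ of $aa^\top$ in operator norm. If $6K\Lambda\varepsilon\le m$, it follows that almost everywhere
$$mI\preceq\nabla^2g_t\preceq(3m+4\Lambda)I\preceq LI.$$
Hence $f_t$ is admissible.

The quadratic $Q_t(x)=\frac12x^\top H_tx-\langle b_t,x\rangle$ is minimized at $c_tv$, and $0\le Q_t(x)-g_t(x)\le\frac32K\Lambda\varepsilon\|x\|^2$. Therefore
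$$f_t(c_tv)\le\tfrac12b_t^\top\big[(H_t-3K\Lambda\varepsilon I)^{-1}-H_t^{-1}\big]b_t.$$
The right-hand side depends neither on $n$ nor on the frame, and it tends to zero with $\varepsilon$. We fix $\varepsilon$ small enough that (i) holds.

*The queries.* Number the queries consecutively, so that query $j=(t-1)K+i$ is the $i$-th query to $f_t$. Call this query $p$ *blind* if its projection onto $\operatorname{span}\{e_j,\ldots,e_M\}$ has norm at most $\varepsilon\|p\|/2$. The links $a_{t,i},\ldots,a_{t,K}$ lie in that span, so they contribute nothing to the answer to a blind query.

Consider a simulated run, with the same random seed, in which query $j$ is always answered with these links deleted. The simulated answer is determined by the query and by $e_1,\ldots,e_j$. So simulated query $j$ is determined by the seed and by $e_1,\ldots,e_{j-1}$.

Conditionally on these, each remaining frame vector is uniform on the unit sphere of a subspace of dimension greater than $n-M$. By Markov's inequality, the query fails to be blind with probability at most $4M/(\varepsilon^2(n-M))$. For large $n$, all simulated queries are blind with probability at least $3/4$. On that event the real and simulated runs coincide, by induction on $j$.

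Let $\tilde x$ be the simulated output after the queries to $f_1,\ldots,f_t$. It is determined by the seed and by $e_1,\ldots,e_{tK}$. Conditionally on these, $h_t$ and $-h_t$ have the same law. Thus $c\langle\tilde x,h_t\rangle\le0$ with probability at least $1/2$.

It follows that the real output satisfies $c\langle x,h_t\rangle\le0$ with probability at least $1/4$. On that event, (6) gives
$$\|x-cv\|^2\ge\langle x-cv,h_t\rangle^2\ge c^2(1+\omega)^{-t}.$$
This proves (ii). ∎

Let $v_t$ be the minimizer of $f_t$ in Lemma 6. Strong convexity gives $f_t(x)\ge\frac m2\|x-v_t\|^2$ for all $x$. Together with (i), this yields
$$\|v_t-c_tv\|^2\le\frac{2\eta}m,\qquad f_t(x)\ge\frac m4\|x-c_tv\|^2-\eta.\tag{7}$$

### C.2 The cost of being far away

**Lemma 7.** *Let $J=\lceil L^{-1/2}\rceil$, $j\ge0$ and $T=t_0+j+J$. Suppose that $f_t(x)=\frac L2\|x-v\|^2$ for $t>t_0$, and that $\mathbb E\|x_t-v\|^2\ge D$ for $t_0\le t\le t_0+j$. Then*
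$$\mathbb E\operatorname{cost}(x)\ge\frac D{16}\big(Lj+\min\{1,\sqrt L\}\big).$$

**Proof.** The expected loss in rounds $t_0+1,\ldots,t_0+j$ is at least $LjD/2$. Put $a=\|x_{t_0+j}-v\|$. If the learner stays at distance at least $a/2$ from $v$ during the last $J$ rounds, it pays at least $JLa^2/8$ in those rounds. Otherwise it travels at least $a/2$ in at most $J$ steps, and pays at least $a^2/(8J)$. Both quantities are at least $\min\{1,\sqrt L\}\,a^2/16$. ∎

### C.3 Three instances

Let $\Pi_0=\min\{1,\sqrt L\}+Ld$. In each instance, $v$ is a unit vector and the horizon is the one in Lemma 7. We bound $\mathrm{OPT}$ using $y_t=\min\{t/\tau,1\}\,v$, whose switching cost is $1/(2\tau)$.

**Instance A (delay).** Let $d\ge1$ and $\tau=\lceil d/2\rceil$. Let $v$ be a fixed unit vector multiplied by a uniformly random sign, and set $f_t(x)=\frac L2\|x-y_t\|^2$. Then $\mathrm{OPT}\le1/d$.

The points $x_0,\ldots,x_d$ are independent of the sign. Lemma 7 applies with $t_0=\tau-1$, $j=d-\tau+1\ge d/2$ and $D=1$. Hence $\rho^*\ge\Pi_0d/32$.

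**Instance B (low curvature).** This instance follows the pattern of the lower bounds in [8, 16]. Let $\tau=\lceil m^{-1/2}\rceil$, and choose $v$ as in Instance A. Set $f_t(x)=\frac m2\|x\|^2$ for $t<\tau$, and $f_t(x)=\frac L2\|x-v\|^2$ for $t\ge\tau$. Then
$$\mathrm{OPT}\le\frac1{2\tau}+\frac{m(\tau-1)}2\le\sqrt m.$$
Lemma 7 applies with $t_0=\tau-1$, $j=d$ and $D=1$. Hence $\rho^*\ge\Pi_0/(16\sqrt m)$.

**Instance C (few gradients).** Suppose that $\kappa\ge320K^2$, and let
$$\tau=\Big\lfloor\frac\kappa{320K^2}\Big\rfloor\ge\frac\kappa{640K^2}.$$
For $t\le\tau$, use Lemma 6 with $c_t=t/\tau$ and $\eta\le\min\{1/(2\tau^2),\,m/264\}$. For $t>\tau$, set $f_t(x)=\frac L2\|x-v\|^2$. Then $\mathrm{OPT}\le1/(2\tau)+\tau\eta\le1/\tau$.

Since $(1+320K^2/\kappa)^\tau\le e$, Lemma 6 gives $\mathbb E\|x_t-cv\|^2\ge c^2/11$ for all $c$ and all $t\le\tau+d$. Lemma 7 applies with $t_0=\tau$, $j=d$ and $D=1/11$. Hence $\rho^*\ge\Pi_0\tau/176$.

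In addition, (7) shows that the expected loss in the first $\tau$ rounds is at least
$$\frac m{44}\sum_{t=1}^\tau\frac{t^2}{\tau^2}-\tau\eta\ge\frac{m\tau}{264}.$$
Hence also $\rho^*\ge m\tau^2/264$.

**Combining the bounds.** Under the hypotheses of Theorem 3, $d+m^{-1/2}\ge1$. If $\kappa<320K^2$, the term $\kappa/K^2$ is therefore at most $320(d+m^{-1/2})$. In every case the three instances give $\rho^*=\Omega(\Pi_0\Sigma)$. This finishes the proof when $L/K^2\le\Pi_0$.

If $L/K^2>\Pi_0$, then necessarily $d=0$ and $L>K^2$. In that case $m\le1$ and $\kappa/K^2>1/m\ge m^{-1/2}$, so
$$\Pi\Sigma\le4m\Big(\frac\kappa{K^2}\Big)^2.$$
When $\kappa\ge320K^2$, this is $O(m\tau^2)$, and the second bound from Instance C applies. Otherwise it is $O(1)$, and the trivial bound $\rho^*\ge1$ suffices. ∎

## Appendix D. Proofs of the extensions

### D.1 Proof of Theorem 4

The system (4) uses only gradients, so we may subtract constants and assume that $f_t(v_t)=0$. Take $s=K^2/(4L)$ and $\beta=1/(2d)$, and play $x_t=\xi_{t-d}$. Inequality (5) and Theorem 2, with $y_t=v_t$, give
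$$\sum_tf_t(x_t)\le18Ld\,\Big(2+\frac{32\kappa}{K^2}+4d\Big)S.$$

In Instance A, the expected regret is at least $Ld/4$ and $S\le2/d$. Hence $R\ge Ld^2/8$, which suffices when $\kappa<320K^2$.

Otherwise, use Instance C. Rounds $\tau+1,\ldots,\tau+d$ contribute expected regret at least $Ld/22$. By (7), $S\le2/\tau$ once $\eta$ is small enough. Hence $R\ge Ld\tau/44=\Omega(Ld\,\kappa/K^2)$. ∎

### D.2 Proof of Theorem 5

For the first statement it is enough to treat $d=1$. Let $v_t$ be the minimizer of $f_t$, and set $v_0=z_0^+=0$. With $s=K^2/(4L)$, play $x_t=G_t(z_{t-1}^+)$, and compute $(q_t,z_t^+)=\operatorname{Acc}_s(f_t,x_t)$ when $f_t$ becomes available.

Inequality (3) with $y=v_t$ gives
$$\|z_t^+-v_t\|\le\vartheta\|x_t-v_t\|,\qquad\vartheta=\Big(1+\frac{K^2}{8\kappa}\Big)^{-1/2}.$$
The hypothesis says that $\alpha\vartheta<1$. Put $\nu_t=v_t-G_t(v_{t-1})$. Then $\|x_t-v_t\|\le\alpha\vartheta\|x_{t-1}-v_{t-1}\|+\|\nu_t\|$, and so
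$$\sum_t\|x_t-v_t\|^2\le\frac{\|\nu\|_2^2}{(1-\alpha\vartheta)^2}.$$

For any comparator $y$,
$$\|\nu_t\|\le\|y_t-G_t(y_{t-1})\|+\|v_t-y_t\|+\alpha\|v_{t-1}-y_{t-1}\|,$$
and $\|v_t-y_t\|^2\le2f_t(y_t)/m$. Hence $\|\nu\|_2^2=O(1+1/m)\operatorname{cost}(y)$.

Finally, $f_t(x_t)\le f_t(y_t)+\frac L2\|x_t-v_t\|^2$, and
$$\|x_{t+1}-G_{t+1}(x_t)\|\le\alpha\|z_t^+-x_t\|\le2\alpha\|x_t-v_t\|.$$
Summing these bounds gives a competitive ratio which is independent of $n$ and $T$.

For the second statement, the hypothesis and $\alpha\le2$ imply $\kappa\ge40K^2$. Apply Lemma 6 with $T=\tau$, $c_t=\alpha^{t-1}$ and $\eta=1/(2\tau)$. The comparator $y_t=c_tv$ pays a switching cost only in the first round, so $\mathrm{OPT}\le1$. By (7) and Lemma 6(ii),
$$\mathbb Ef_\tau(x_\tau)\ge\frac m{16\alpha^2}\Big(\frac{\alpha^2}{1+320K^2/\kappa}\Big)^\tau-\eta.$$
The hypothesis says that the base of this power exceeds one, so the right-hand side is unbounded in $\tau$. ∎
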